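# The Price of Few Scenarios in Mean–Variance Robust Vehicle Pre-Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario-wise robust models use an unobserved covariate, such as future rainfall, by sorting its values into $L$ scenarios. We ask what fraction of the covariate's value survives the best such sorting. We study vehicle pre-allocation with $M$ demand regions and $N$ supply nodes, assuming known means and variances, no support bounds, and arbitrary partitions. We consider all instances in which the covariate is worth at least a fraction $\varepsilon$ of a natural upper bound. For $L\ge4$, and $\varepsilon$ small enough in terms of $L$ and $M$, we determine both the worst-case lost fraction and the worst-case retained fraction up to absolute constants. The lost fraction has order $(1+L/\ln(2/\varepsilon))^{-1/M}$, with half the exponent available at a fixed allocation. The retained fraction is the smaller of a quantization term and a densest-subgraph constant that depends on the number of supply nodes. With only three scenarios and $M,N\ge2$, it falls to $O(\varepsilon)$. Giving each region its own partition removes the exponential dependence on $M$ from the number of scenarios required.

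**Key words:** vehicle pre-allocation; distributionally robust optimization; value of covariates; quantization; densest subgraph

## 1. Introduction

This paper examines how much is lost when covariate information is compressed into a few scenarios. Hao et al. (2020) consider a taxi operator that dispatches idle vehicles before it sees either demand or the weather. They divide the weather outcomes into $L$ scenarios with a regression tree, specify demand moments in each scenario, and maximize worst-case expected profit. Their Proposition 1 shows that scenarios never lower this guaranteed profit. They try $L=2,4,6,8$ for ten regions and leave the choice of $L$ to cross-validation.

This raises a quantitative question. The covariate has a full value, namely the gain in guaranteed profit from conditioning on it exactly. How much of that value can $L$ scenarios deliver?

We answer the question for the mean–variance version of the model, with known moments, no support bounds, and arbitrary partitions. At a fixed allocation, the value of a partition is a weighted sum of squared Hellinger distances, so the question is one of quantization. However, the operator re-optimizes after choosing the scenarios. When the covariate may be weak, this changes the worst case in three ways.

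First, re-optimization halves the rate of convergence. Up to a logarithmic overhead, the lost fraction decays like $L^{-1/M}$, whereas $L^{-2/M}$ is attainable at a fixed allocation.

Second, the supply network matters. Moving vehicles between two regions may pay only if the scenarios describe both regions well. The retained fraction is therefore limited by how much of a graph's weight can be spanned by about $\log_2L$ vertices. With many supply nodes, this limit has order $(\ln L/M)^2$.

Third, there is a threshold at four scenarios. For fixed $M,N\ge2$, four scenarios always retain a fraction of order $1/\ln(2/\varepsilon)$, while three may retain only $O(\varepsilon)$. Here $\varepsilon$ measures the strength of the covariate.

The proofs of the guarantees are constructive. They also show that the exponential number of scenarios needed for high accuracy comes from making all regions share one partition. With a separate partition for each region, the total number is linear in $M$.

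## 2. Literature Review

Moment-based robust ordering goes back to Scarf (1958). Chen et al. (2020) develop scenario-wise ambiguity sets, Hao et al. (2020) form the scenarios from covariates, and Perakis et al. (2023) form them by clustering. Wang et al. (2022) and Aigner et al. (2025) bound the effect of clustering or reducing the outcomes in a robust model. Our benchmark is the *increment* in profit due to the covariate, which can be far smaller than the objective. Kallus and Mao (2023) grow decision-aware trees for covariates observed before the decision. Here the covariate is unobserved and serves only to shrink the ambiguity set.

The closest mathematical results are in information theory. Kartowsky and Tal (2019) show that quantizing to $L$ cells loses an additive $\Theta(L^{-2/(k-1)})$ of mutual information in the worst case, for a fixed number $k$ of classes. Bhatt et al. (2021) study the retained fraction and determine its order for two classes. Pensia et al. (2023, Corollary 3.4 and Lemma 3.6) show that $L\ge2$ cells retain a fraction of order $\min\{1,L/\log(4/H^2)\}$ of a squared Hellinger distance $H^2$, and that this is tight. Their result corresponds to one region and a fixed allocation in our model.

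From the last two papers we borrow the use of geometric scales, both in the construction and in the hard instances. From Bhatt et al. we also borrow product instances and the device of keeping the best $L-1$ cells. None of these three works involves a re-optimized decision or supply constraints. The three effects described in Section 1 come from those features and, to our knowledge, are new.

## 3. Vehicle Allocation with Scenario-wise Moments

The operator sends $x_{ij}\ge0$ vehicles from node $i\in[N]$ to region $j\in[M]$ at unit cost $w_{ij}\ge0$, subject to $\sum_jx_{ij}\le S_i$. Allocations are continuous. Region $j$ receives $y_j=\sum_ix_{ij}$ vehicles and yields revenue $r_j\min\{z_j,y_j\}$, where $r_j>0$.

Demand $z_j$ has mean $\mu_j$ and standard deviation $\sigma_j>0$. Given the covariate $v$, which may have any dimension, these become $\mu_j(v)$ and $\sigma_j(v)$. Define

$$a_j=r_j/2,\qquad s_j(y)=\sqrt{\sigma_j(v)^2+(\mu_j(v)-y)^2}.$$

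A finite measurable partition $\mathcal P$ of the covariate space defines an ambiguity set. For each cell, or scenario, the set fixes the probability and the conditional means, and bounds the conditional variances by their true values. Demand has support $\mathbb R^M$, as in Example 1 of Hao et al. (2020).

Recall that $\min\{z,y\}=(z+y-|z-y|)/2$. Scarf's bound $\mathbb E|z-y|\le(\mathbb E(z-y)^2)^{1/2}$ is attained by a two-point distribution. Hence the worst-case profit is

$$\Pi^{\mathcal P}(x)=G(x)-\sum_jf_j^{\mathcal P}(y_j),\qquad f_j^{\mathcal P}(y)=a_j\sum_{A\in\mathcal P}\sqrt{\mathbb P(A)\,\mathbb E[s_j(y)^2;A]},\tag{1}$$

where $G(x)=\sum_ja_j(y_j+\mu_j)-\sum_{i,j}w_{ij}x_{ij}$.

The superscript $0$ denotes the one-cell partition, which ignores the covariate. The superscript $\infty$ denotes exact conditioning on $v$, for which $f_j^\infty(y)=a_j\mathbb E s_j(y)$. Every $f_j$ is convex and $a_j$-Lipschitz, and refining the partition cannot increase it.

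If $\mathbb Q$ has density proportional to $s_j(y)^2$ with respect to $\mathbb P$, then

$$f_j^0(y)-f_j^{\mathcal P}(y)=\tfrac12f_j^0(y)\sum_{A\in\mathcal P}\big(\sqrt{\mathbb P(A)}-\sqrt{\mathbb Q(A)}\big)^2 .$$

This is the link with Hellinger distance.

The values of the covariate and of a partition are

$$V=\max_x\Pi^\infty-\max_x\Pi^0,\qquad V(\mathcal P)=\max_x\Pi^{\mathcal P}-\max_x\Pi^0 .$$

Since $a_j|\mu_j-y|\le f_j^\infty(y)\le f_j^0(y)\le a_j(|\mu_j-y|+\sigma_j)$, we have

$$0\le V(\mathcal P)\le V\le B:=\sum_ja_j\sigma_j.$$

## 4. Value Retained by $L$ Scenarios

### 4.1. Choice of the Partition

An example shows why we optimize over partitions instead of using the squared-error criterion of a regression tree.

**Example 1.** Take $M=N=1$, $r=2$, $w=1$ and $S\ge3$. Let $v=(u,b)$, where $u$ is uniform on $[-1,1]$ and $b$ is independent and uniform on $\{1,3\}$. Demand equals $3\pm b$ with probabilities $(1\pm u/b)/2$. Thus $\mu(v)=3+u$ and $s(3)=b$.

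Both $f^0$ and $f^\infty$ have derivative zero at $y=3$. Therefore $V=\sqrt5-2$, and the two scenarios defined by $b$ retain all of it.

The squared error of a partition is a constant plus the within-cell variance of $u$. It is minimized by cutting the range of $u$ into $L$ equal intervals. For that partition, $f^{\mathcal P}$ has value $\sqrt5$ and derivative zero at $y=3$. Hence the optimal population regression tree retains no value, for every $L$.

### 4.2. Worst-Case Retention

For $\varepsilon\in(0,1]$, define

$$\varphi=\inf\ \sup_{|\mathcal P|\le L}\frac{V(\mathcal P)}{V},$$

where the infimum is over instances with $M$ regions, $N$ supply nodes and $V\ge\varepsilon B$. Put

$$K=\ln(2/\varepsilon),\qquad \Lambda=(1+L/K)^{1/M},\qquad n=\lfloor\log_2L\rfloor .$$

Let $\rho=\rho(n,M,N)$ be the largest number in $[0,1]$ with the following property. In every graph with $M$ vertices, at most $N$ edges and nonnegative edge weights, some set of at most $n$ vertices spans at least a fraction $\rho$ of the total weight.

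Clearly $\rho=1$ if $n\ge M$. For $2\le n\le M$, choosing either the heaviest edges or a random vertex set gives

$$\rho\ge\max\left\{\min\Big\{1,\frac{\lfloor n/2\rfloor}{N}\Big\},\ \frac{n(n-1)}{M(M-1)}\right\}.\tag{2}$$

The complete graph shows that $\rho$ equals the second term when $N\ge\binom M2$.

Throughout, $c$, $C$ and $\varepsilon_0$ are positive absolute constants, and $\asymp$ means equality up to absolute constant factors.

**Theorem 1.** *Consider model (1) with $\varepsilon\le\varepsilon_0\Lambda^{-4}$. For all $M,N\ge1$ and $L\ge4$,*

$$\frac c\Lambda\le1-\varphi\le\frac C\Lambda,\qquad\quad c\min\{\ln\Lambda,\rho\}\le\varphi\le C\min\{\ln\Lambda,\rho+\varepsilon\}.$$

*If instead $L\le3$ and $M,N\ge2$, then $\varphi\le48\varepsilon$.*

*Proof.* See Appendix A.7.

The two bounds on $\varphi$ match whenever $\varepsilon\le M^{-2}$, because $\rho\ge M^{-2}$. They also match whenever $N\le M$. For $L\ge4$ and $\varepsilon\le\varepsilon_0\Lambda^{-4}$, the extreme cases are as follows.

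| Supply network | Retained fraction |
|---|---|
| $N\le M$ | $\varphi\asymp\min\{1,\ \ln(1+L/K)/M\}$ |
| $N\ge\binom M2$ and $\varepsilon\le M^{-2}$ | $\varphi\asymp\min\{1,\ \ln(1+L/K)/M,\ (\ln L/M)^2\}$ |

The first row covers a single downtown supply node, as in the case study of Hao et al. For small $\delta$ and $\varepsilon\le c\delta^4$, the theorem also says that $(\Theta(1)/\delta)^MK$ scenarios are sufficient, and in the worst case necessary, to retain a fraction $1-\delta$. The dimension of the covariate plays no role.

For comparison, suppose the allocation is fixed and value is measured at that allocation. Then the lost fraction is $O(\Lambda^{-2})$, and the retained fraction is at least $c\min\{1,\ln\Lambda\}$ for every network and every $L\ge2$ (Appendix A.7). The halved exponent, the term $\rho$ and the threshold at four are therefore all caused by re-optimization.

## 5. Construction of the Scenarios

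Let $x^0$ maximize $\Pi^0$ and let $x^1$ maximize $\Pi^\infty$. Neither is a suitable point at which to build scenarios. At $x^0$ we miss the gain from moving vehicles. At $x^1$ the error from merging covariate values can greatly exceed $V$. We therefore work between them.

For $\lambda\in(0,1)$, put $\tau=1-\lambda$ and $x^\lambda=\tau x^0+\lambda x^1$, with regional totals $y_j^\lambda$. Define

$$g_j=f_j^0(y_j^0)-f_j^\infty(y_j^0),\qquad J_j=\tau f_j^\infty(y_j^0)+\lambda f_j^\infty(y_j^1)-f_j^\infty(y_j^\lambda),$$

and $g=\sum_jg_j$. All of these are nonnegative, and $V-g=\Pi^\infty(x^1)-\Pi^\infty(x^0)$. Since $\Pi^\infty(x^\lambda)\le\Pi^\infty(x^1)$,

$$\sum_jJ_j\le\tau(V-g).\tag{3}$$

We call $f_j^{\mathcal P}(y_j)-f_j^\infty(y_j)$ the *loss* of $\mathcal P$ in region $j$.

The key step bounds the loss of a single split. Let $\mathcal Q_j$ split the covariate space according to whether $s_j(y_j^1)\ge s_j(y_j^0)$. Put

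$$m_j=f_j^0(y_j^0)/a_j,\qquad h_j=|y_j^1-y_j^0|,\qquad \chi_j=\min\Big\{\frac{\lambda h_j}{m_j},\frac{m_j}{\lambda h_j}\Big\}\le1,$$

with $\chi_j=0$ if $h_j=0$.

**Lemma 1.** *For every $j$ and $\lambda\in(0,1)$,*

$$f_j^{\mathcal Q_j}(y_j^\lambda)-f_j^\infty(y_j^\lambda)\le\frac9\tau g_j+\Big(\frac{18\lambda}{\tau^2}+6\chi_j\Big)J_j .$$

*Proof.* See Appendix A.2.

By (3), one split per region reduces the total loss at $x^\lambda$ to at most $24V/\tau$, however small $V$ is. The next lemma reduces it further.

**Lemma 2.** *Fix an allocation, a set $T$ of regions, and a partition $\mathcal Q$ whose total loss in $T$ is at most $R$. For any $\eta,\theta\in(0,1]$, there is a partition with at most*

$$1+|\mathcal Q|\,(9/\eta)^{|T|}\big(2+\log_2(1/\theta)\big)$$

*cells whose total loss in $T$ is at most $20\eta^2R+2\theta\sum_{j\in T}a_j\sigma_j$.*

*Proof.* See Appendix A.3.

We also consider the *region-wise model*, which specifies the moments of $z_j$ on the cells of its own partition $\mathcal P_j$. Its worst-case profit is $G(x)-\sum_jf_j^{\mathcal P_j}(y_j)$. Indeed, Scarf's bounds are attained simultaneously by keeping the true law of $v$ and using conditionally independent two-point demands. The model is a second-order cone program with $\sum_j|\mathcal P_j|$ cones.

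**Proposition 1.** *Suppose $V\ge\varepsilon B$ and let $\delta\in(0,1)$. On every supply network, a value of at least $(1-\delta)V$ is attained by:*

*(a) a shared partition with at most $(C/\delta)^M\ln(2/(\delta\varepsilon))$ cells;*

*(b) a region-wise model with at most $(C/\delta)\ln(2/(\delta\varepsilon))$ cells per region.*

*Proof.* See Appendix A.4.

When $L$ is small, only some regions can be split. We decompose $x^1-x^0$ into transfers that each affect at most two regions, and carry out only the transfers within a well-chosen set of regions.

**Proposition 2.** *If $V\ge\varepsilon B$ and $L\ge4$, some partition with at most $L$ cells satisfies $V(\mathcal P)\ge c\min\{\ln\Lambda,\rho\}\,V$.*

*Proof.* See Appendix A.5.

## 6. Worst-Case Instances

Three families of instances limit these guarantees. In the first, the covariate perturbs many variances at many scales. In the second, the best allocation lies at the edge of a tight cluster of demands. The operator must then either describe the cluster finely or pay to stay away from it. In the third, each edge of a graph is a supply node that can serve only its two endpoints.

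**Proposition 3.** *Let $\varepsilon\le1/48$.*

*(a) For all $L,M,N$, we have $\varphi\le C\ln\Lambda$.*

*(b) If $\varepsilon\le\varepsilon_0\Lambda^{-4}$, then $1-\varphi\ge c/\Lambda$.*

*(c) If $L\ge4$, then $\varphi\le C(\rho+\varepsilon)$. If $L\le3$ and $M,N\ge2$, then $\varphi\le48\varepsilon$.*

*Proof.* See Appendix A.6.

These limits hold for all partitions, and hence for every tree. Scenario-wise support bounds cannot remove them in the worst case. Adding arbitrarily small independent Gaussian noise to the instances makes such bounds vacuous and changes every objective by a uniformly small amount.

## 7. Conclusion

In the mean–variance model, two quantities govern the worst-case value of a limited number of scenarios. One is the resolution $\Lambda$ available per region. The other is the densest-subgraph constant $\rho$. The constructions suggest splitting on the conditional distance $s_j(y)$ between demand and allocation, and doing so separately for each region.

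The results have several limits. The constants are far from optimized, and we do not evaluate $\rho$ in closed form for intermediate $N$. The guarantees use partitions that need not be small trees in the raw covariates, and they do not cover the extra value of informative support bounds. Finally, we compare worst-case profits for known moments. Balancing the loss studied here against estimation error remains open.

## Appendix A: Proofs

### A.1. Preliminaries

For $s\ge0$ and $t>0$, let

$$D(s,t)=\frac{(s-t)^2}{2t}=\tfrac12(\sqrt s-\sqrt t)^2\big(1+\sqrt{s/t}\big)^2 .$$

Fix $j$ and $y$, and write $s=s_j(y)$. For a cell $A$ of positive probability, put $t_A=\mathbb E[s^2\mid A]^{1/2}$. The cell contributes $\ell_j(A)=a_j(\mathbb P(A)t_A-\mathbb E[s;A])$ to the loss. Minimizing over $t$ gives

$$\ell_j(A)=\inf_{t>0}a_j\mathbb E[D(s,t);A],\tag{4}$$

and the infimum is attained at $t_A$ if $t_A>0$. Consequently,

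$$\ell_j(A)\ge\tfrac12a_j\mathbb E[(\sqrt s-\sqrt{t_A})^2;A],\qquad \ell_j(A)\le2a_j\mathbb E[(\sqrt s-\sqrt t)^2;A]\ \text{ if }t>s\text{ on }A.\tag{5}$$

The quantity $s$ is the distance from $(\mu_j(v),\sigma_j(v))$ to $(y,0)$ in the plane. It therefore differs from $|\mu_j-y|$ by at most the distance from that point to $(\mu_j,0)$, whose mean square is $\sigma_j^2$. The Minkowski and Cauchy–Schwarz inequalities give

$$\ell_j(A)\le2a_j\sigma_j\sqrt{\mathbb P(A)}.\tag{6}$$

We also use that the unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, and that $2\sqrt{2\pi e}<9$.

### A.2. Proof of Lemma 1

Drop the index $j$, fix $v$, and write $s_\lambda=s(y^\lambda)$. Put

$$\kappa=s_1-s_0,\quad \zeta=h-|\kappa|\ge0,\quad \bar s=s_0+\lambda\kappa,\quad \hat J=\bar s-s_\lambda\ge0 .$$

Let $t_0=m+\lambda h$ if $\kappa\ge0$, and $t_0=m-\lambda h$ otherwise. Then $t=\max\{t_0,\tau m\}$ is positive and constant on each cell of $\mathcal Q_j$. We have $g_j=a\,\mathbb ED(s_0,m)$ and $J_j=a\,\mathbb E\hat J$. By (4), it suffices to prove

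$$D(s_\lambda,t)\le\frac9\tau D(s_0,m)+\Big(\frac{18\lambda}{\tau^2}+6\chi\Big)\hat J.\tag{7}$$

Expanding the squares gives $\bar s^2-s_\lambda^2=\lambda\tau(h^2-\kappa^2)$. The triangle inequality gives $s_\lambda\ge\lambda s_1-\tau s_0$, $|s_0-s_\lambda|\le\lambda h$ and $|s_1-s_\lambda|\le\tau h$. Hence

$$\lambda\tau\zeta^2\le2\bar s\hat J,\qquad \hat J\le2\tau\min\{s_0,\lambda h\}.\tag{8}$$

*Case $s_0>2m$.* If $\kappa\ge0$, then $|s_\lambda-\lambda h|\le s_0$, so $|s_\lambda-t|\le s_0+m$. If $\kappa<0$, then both $s_\lambda$ and $t$ lie in $[0,s_0]$. In either case $|s_\lambda-t|\le3(s_0-m)$. Since $t\ge\tau m$, inequality (7) follows.

*Case $s_0\le2m$.* We first claim that

$$|s_\lambda-t|\le|s_0-m|+\lambda\zeta+\hat J.\tag{9}$$

This is immediate with $t_0$ in place of $t$. It therefore holds if $t=t_0$, and also if $s_\lambda\ge t>t_0$. In the remaining case $s_\lambda<t=\tau m$. Then $\bar s\ge\tau s_0$ gives $t-s_\lambda\le\tau(m-s_0)+\hat J$, which proves (9).

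Next we bound $\bar s/t$ and $\hat J/t$.

- If $\kappa\ge0$, then $\bar s\le2m+\lambda h\le2t$. Also (8) gives $\hat J/t\le4\chi$.
- If $\kappa<0$, then $\bar s\le2m\le2t/\tau$ and $h\le s_0+s_1\le4m$. Also (8) gives $\hat J/t\le2\lambda h/m\le8\lambda$.

In both cases, (8) yields $\lambda^2\zeta^2/t\le4\lambda\hat J/\tau^2$. Squaring (9), we obtain

$$D(s_\lambda,t)\le\frac{3\big((s_0-m)^2+\lambda^2\zeta^2+\hat J^2\big)}{2t}\le\frac3\tau D(s_0,m)+\frac32\Big(\frac{4\lambda}{\tau^2}+8\lambda+4\chi\Big)\hat J.$$

This implies (7). ∎

### A.3. Proof of Lemma 2

If $R=0$, keep $\mathcal Q$. Otherwise, let $t_j$ be the root mean square of $s_j$ on the cell of $\mathcal Q$ containing $v$. Set $\xi_j=\sqrt{a_j}(\sqrt{s_j}-\sqrt{t_j})$ for $j\in T$. By (5), $\mathbb E|\xi|^2\le2R$.

Let $d_i=2^i\sqrt{2R}$ for $0\le i\le\lceil\log_2(1/\theta)\rceil$. By Markov's inequality, $|\xi|$ exceeds every $d_i$ with probability at most $\theta^2$. Make this event one cell. By (6), its loss is at most $2\theta\sum_{j\in T}a_j\sigma_j$.

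Elsewhere, take the least $i$ with $|\xi|\le d_i$. Round each coordinate of $\xi$ to the next strictly larger multiple of $\eta d_i/\sqrt{|T|}$, and call the result $\hat\xi$. Form cells according to the old cell, the index $i$ and the vector $\hat\xi$.

The grid cubes that meet the ball of radius $d_i$ lie within the ball of radius $2d_i$. Comparing volumes shows that there are at most $(9/\eta)^{|T|}$ of them. This gives the stated number of cells.

The number $\hat t_j=(\sqrt{t_j}+\hat\xi_j/\sqrt{a_j})^2$ is constant on each new cell and exceeds $s_j$ there. Moreover,

$$\sum_{j\in T}a_j\Big(\sqrt{s_j}-\sqrt{\hat t_j}\Big)^2=|\xi-\hat\xi|^2\le\eta^2d_i^2\le\eta^2(2R+4|\xi|^2).$$

By (5), these cells have total loss at most $2\eta^2(2R+8R)=20\eta^2R$. ∎

### A.4. Proof of Proposition 1

Take $\tau=\delta/3$. Concavity gives $\Pi^\infty(x^\lambda)\ge\max\Pi^\infty-\delta V/3$.

The common refinement of the $\mathcal Q_j$ has at most $2^M$ cells. By Lemma 1 and (3), its loss at $x^\lambda$ is at most $R=72V/\delta$. Apply Lemma 2 with $T=[M]$, $\eta=\delta/66$ and $\theta=\delta\varepsilon/6$. Both $20\eta^2R$ and $2\theta B$ are at most $\delta V/3$. This proves (a).

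For (b), apply Lemma 2 to each $\mathcal Q_j$ separately, with $T=\{j\}$ and the same $\eta$ and $\theta$. The initial losses again sum to at most $72V/\delta$, so the same estimate holds. ∎

### A.5. Proof of Proposition 2

Let $c_0=2^{-30}$.

**Case 1: $g\ge c_0V$.** We keep the allocation $x^0$. Discard the regions with $g_j<c_0\varepsilon a_j\sigma_j/2$. Their $g_j$ sum to at most $c_0V/2$.

Given $k\in[M]$, let $T$ consist of the $k$ remaining regions with largest $g_j$, or all of them if fewer remain. Then $g_T:=\sum_{j\in T}g_j\ge c_0kV/(2M)$.

Apply Lemma 2 to the one-cell partition with $R=g_T$, $\eta=1/9$ and $\theta=c_0\varepsilon/16$. The result has at most $C_181^kK$ cells, for an absolute constant $C_1$, and its loss in $T$ is at most $g_T/2$. The terms of the other regions cannot increase. Its gain at $x^0$ is therefore at least $c_0kV/(4M)$.

If $L\ge81C_1K$, take $k=\min\{M,\lfloor\log_{81}(L/(C_1K))\rfloor\}$. The gain is then at least $c\min\{1,\ln\Lambda\}V$.

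Otherwise take $k=1$, so that $T=\{j\}$. For any partition,

$$f_j^0(y_j^0)-f_j^{\mathcal P}(y_j^0)=a_j\sum_A\mathbb P(A)D(t_A,m_j),$$

and every term is nonnegative. Keep the $L-1$ cells with the largest terms and merge the rest. This preserves at least a fraction $(L-1)/(81C_1K)\ge c\ln(1+L/K)$ of the gain in region $j$. The resulting gain is at least $c(\ln\Lambda)V$.

**Case 2: $g<c_0V$.**

*Decomposition into transfers.* Add a dummy region that receives unused supply. For given regional totals, choosing the cheapest allocation is a linear program with $M+N$ equality constraints. We may thus assume that $x^0$ and $x^1$ each have at most $M+N$ positive entries.

A flow on $p$ nodes and $q$ arcs is a sum of at most $p+q$ directed cycle flows and source-to-sink path flows (Ahuja et al. 1993, Theorem 3.5). Orienting the arcs by the sign of $x^1-x^0$, we obtain

$$x^1-x^0=\sum_k\Delta^k$$

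with at most $4(M+N)$ terms. Each transfer $\Delta^k$ agrees in sign with $x^1-x^0$ and is balanced at every supply node. Hence $x^0+\sum_k\lambda_k\Delta^k$ is feasible whenever all $\lambda_k\in[0,1]$.

Transfer $k$ changes $y_j$ by $\alpha_{jk}(y_j^1-y_j^0)$, where $\alpha_{jk}\ge0$. We have $\sum_k\alpha_{jk}=1$ if $h_j>0$, and we set $\alpha_{jk}=0$ otherwise. Say that $k$ *touches* $j$ if $\alpha_{jk}>0$. Each transfer touches at most two regions. The numbers

$$u_k=G(x^0+\Delta^k)-G(x^0)-\sum_j\alpha_{jk}\big(f_j^\infty(y_j^1)-f_j^\infty(y_j^0)\big)$$

sum to $V-g$.

*Step sizes.* For a given region, at most one $\lambda\in\{2^{-5},2^{-15},2^{-25}\}$ has $\chi_j>1/32$. So each transfer has a step size $\lambda_k$ in this set with $\chi_j\le1/32$ in every region it touches. For those regions, the right side of Lemma 1 is at most $10g_j+J_j$. Equivalently,

$$f_j^{\mathcal Q_j}(y_j^{\lambda_k})-f_j^0(y_j^0)\le\lambda_k\big(f_j^\infty(y_j^1)-f_j^\infty(y_j^0)\big)+9g_j.\tag{10}$$

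Give transfer $k$ the weight $\nu_k=\lambda_ku_k-9\sum_j\alpha_{jk}g_j$. Summing over the transfers with $u_k\ge0$ shows that

$$\sum_k\max\{\nu_k,0\}\ge2^{-25}(V-g)-9g\ge c_0V.$$

*Selection.* Let $|T|\le n$. The common refinement $\mathcal P$ of the $\mathcal Q_j$ with $j\in T$ has at most $L$ cells. Let $\mathcal K$ be the set of transfers of positive weight that touch no region outside $T$, and put $x=x^0+\sum_{k\in\mathcal K}\lambda_k\Delta^k$.

The total $y_j(x)$ is a convex combination of the points $y_j^{\lambda_k}$, with weights $\alpha_{jk}$ for $k\in\mathcal K$, and of $y_j^0$. Convexity, the inequality $f_j^{\mathcal P}\le f_j^0$ and (10) give

$$V(\mathcal P)\ge\Pi^{\mathcal P}(x)-\Pi^0(x^0)\ge\sum_{k\in\mathcal K}\nu_k .$$

Suppose that transfers touching at most one region carry half of the positive weight. Then the best $n$ regions collect a fraction $\min\{1,n/M\}$ of their weight.

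Otherwise, view the two-region transfers as a weighted graph with at most $4(M+N)$ edges. Split it into four graphs with at most $N$ edges and four with at most $M$ edges, and take the heaviest. By the definition of $\rho$ and by (2), some $T$ collects a fraction $c\min\{\rho,n/M\}$ of the positive weight.

Since $K\ge\ln2$, we have $n/M\ge c\ln\Lambda$. This completes the proof. ∎

### A.6. Proof of Proposition 3

All instances have $r_j=2$, so $a_j=1$. Parts (a) and (b) use one supply node. Any additional nodes have zero supply.

**Part (a).** Take $w_j=1$ and supply $2M$, so that $G$ is constant. Let $q=\lfloor\log_4(1/(12\varepsilon))\rfloor\ge cK$.

The covariate is $(k,\xi)$. Here $k\in[q]$ has probability $4^{-k}$, and $k=0$ otherwise. The vector $\xi$ is independent of $k$ and uniform on $\{\pm1\}^M$. Put $\gamma_0=0$ and $\gamma_k=2^{k-q}$. Given $v$, demand $z_j$ has mean $2$ and variance $1+\gamma_k\xi_j$.

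Every model is optimized at $y_j=2$. With $u=\mathbb E[\gamma_k\xi\mid\mathcal P]$,

$$V(\mathcal P)=\sum_j\mathbb E\big[1+u_j/2-\sqrt{1+u_j}\big].$$

The bracket lies between $u_j^2/12$ and $u_j^2/2$. Hence $V\ge Mq4^{-q}/12\ge\varepsilon B$, and

$$2V(\mathcal P)\le\mathbb E|u|^2=\mathbb E\big[2\gamma_k\langle u,\xi\rangle-|u|^2\big]\le\mathbb E\max_{p\in\mathcal C}\big(2\gamma_k\langle p,\xi\rangle-|p|^2\big)^+,$$

where $\mathcal C$ is the set of at most $L$ values of $u$.

Fix $k\ge1$ and $p\ne0$, and put $t=|p|/\gamma_k$. For $b\ge0$, Hoeffding's inequality gives

$$\mathbb P\big(2\gamma_k\langle p,\xi\rangle-|p|^2>b\gamma_k^2\big)\le\exp\Big(-\frac{b^2}{8t^2}-\frac b4-\frac{t^2}8\Big).$$

The integral of the right side over $b\ge b_0$ is at most $\sqrt{2\pi}\,e^{-b_0/4}\,te^{-t^2/8}$. As $k$ varies, $t$ runs through a geometric sequence with ratio $1/2$. The sum of $te^{-t^2/8}$ over $k$ is therefore at most $C$.

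Since $4^{-k}\gamma_k^2=4^{-q}$, we obtain

$$2V(\mathcal P)\le4^{-q}\big(qb_0+CLe^{-b_0/4}\big).$$

Taking $b_0=4\ln(1+L/q)$ gives $V(\mathcal P)/V\le C\ln(1+L/q)/M\le C\ln\Lambda$.

**Part (b).** Put $\beta=4\varepsilon$, and take $w_j=1-\beta$ and supply $3M$. Then $G=\beta\sum_jy_j+\text{const}$. For small $\varepsilon_0$, let

$$q=\lfloor\tfrac14\log_8(1/\beta)\rfloor\ge cK,\qquad\gamma_k=8^k\sqrt{\beta/q},\qquad\Gamma=2\gamma_q\le2\beta^{1/4}.$$

With probability $1/2$, all demands equal $1$. For each $k\in[q]$, with probability $64^{-k}$ the demands are $z_j=3+\gamma_kU_j$, where $U$ is uniform on $[1,2]^M$. Otherwise all demands equal $3$. The covariate reveals $z$, so $s_j(y)=|z_j-y|$.

*The value of the covariate.* The function $\mathbb E|z_j-y|-\beta y$ has slope at most $-\beta$ below $3$. Above $3$, its slope is at least $1-2/63-\beta\ge\beta$. Therefore

$$\max\Pi^\infty-\Pi^\infty(x)\ge\beta\sum_j|y_j-3|.\tag{11}$$

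Let $W=(z_j-3)^+$ and $\bar w=\mathbb EW$. Then $\mathbb EW^2\le4\beta$ and $\bar w^2\le\mathbb EW^2/63$. Direct calculation gives

$$\mu_j=2+\bar w,\qquad\mathbb E|z_j-3|=1+\bar w,\qquad\sigma_j^2=(1+\bar w)^2+\mathbb EW^2-2\bar w^2 .$$

In particular, $1+\bar w\le\sigma_j\le1+\bar w+2\beta$.

The minimum of $f_j^0(y)-\beta y$ is $\sigma_j\sqrt{1-\beta^2}-\beta\mu_j$, and it is attained in $[0,3]$. Hence, for small $\beta$,

$$V/M=\sigma_j\sqrt{1-\beta^2}-(1+\bar w)+\beta(1-\bar w)\in[\beta/2,\,3\beta].$$

Since $B\le2M$, we have $V\ge\varepsilon B$.

*The loss of a partition.* Fix $x$ and a partition $\mathcal P$ with at most $L$ cells. Put $H_j=|y_j-3|+\Gamma$, let $\bar H$ be the average of the $H_j$, and define $\|p\|^2=\sum_jp_j^2/H_j$.

Let $t_j$ be the smaller of $H_j$ and the root mean square of $s_j$ on the current cell. At every scale $k\in[q]$ we have $s_j\le H_j$. This truncation therefore cannot increase $|\sqrt{s_j}-\sqrt{t_j}|$, and

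$$(\sqrt{s_j}-\sqrt{t_j})^2\ge\frac{(s_j-t_j)^2}{4H_j}=\min_{\pm}\frac{\big(\gamma_kU_j-(y_j-3\pm t_j)\big)^2}{4H_j}.$$

By (5), there is a set $\mathcal C$ of at most $2^ML$ points such that

$$\Pi^\infty(x)-\Pi^{\mathcal P}(x)\ge\frac18\sum_{k=1}^q64^{-k}\,\mathbb E\min_{p\in\mathcal C}\|\gamma_kU-p\|^2.\tag{12}$$

Set $\eta=\frac19\min\{1,q/(2L)\}^{1/M}$ and $d=\eta\sqrt{M/\bar H}$. Say that $p$ *covers* $(k,U)$ if $\|\gamma_kU-p\|\le\gamma_kd$.

Since $\|\mathbf 1\|^2\ge M/\bar H$, we have $d\le\|\mathbf 1\|/2$. Covering thus requires $\|p\|/\|\mathbf 1\|\in[\gamma_k/2,\,5\gamma_k/2]$. These intervals are disjoint, so each $p$ covers points at no more than one scale.

At that scale, the probability covered is at most the volume of an ellipsoid. By the arithmetic–geometric mean inequality, this volume is at most

$$(2\pi e/M)^{M/2}d^M\prod_j\sqrt{H_j}\le(\sqrt{2\pi e}\,\eta)^M.$$

The probabilities of being covered, conditional on the scale, therefore sum to at most $L(9\eta)^M\le q/2$. Since $64^{-k}\gamma_k^2=\beta/q$, the right side of (12) is at least $\beta d^2/16$. Adding (11) gives

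$$\max\Pi^\infty-\Pi^{\mathcal P}(x)\ge\beta M\Big(\bar H-\Gamma+\frac{\eta^2}{16\bar H}\Big)\ge\beta M\Big(\frac\eta2-\Gamma\Big).$$

We have $\eta\ge c/\Lambda$. For small $\varepsilon_0$, the hypothesis $\varepsilon\le\varepsilon_0\Lambda^{-4}$ gives $\Gamma\le\eta/4$. As $x$ was arbitrary, $V-V(\mathcal P)\ge\beta M\eta/4\ge\eta V/12$.

**Part (c).** Take a bipartite graph on $[M]$ with positive edge weights $\omega_e$ summing to $1$. Write $d_j=\sum_{e\ni j}\omega_e$, and let $\omega(T)$ be the weight spanned by $T$. Put $\beta=6\varepsilon\le1/8$.

*The instance.* The covariate $\xi$ is uniform on $\{\pm1\}^{V_0}$, where $V_0$ is the set of non-isolated vertices. For $j\in V_0$, let $z_j=d_j(1+\xi_j)$. Isolated vertices have demands independent of $\xi$, with variances small enough that $B<3$. The supply network is as follows.

- Each edge $e$ is a node with supply $\omega_e$. It serves its left endpoint at cost $1/2$ and its right endpoint at cost $1/2-\beta$.
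- Each right vertex $j\in V_0$ has a private node with supply $d_j$, which serves it at cost $1/2$.
- All other costs equal $2$.

Arcs of cost $2$ can be ignored, because every $f_j$ is $1$-Lipschitz. Isolated vertices then contribute only a constant.

Let $\bar x$ send all edge supplies to the left and use all private supplies. Then $y_j=d_j$, and every model gives $\bar x$ the same profit $\bar\Pi$. Sending all edge supplies to the right instead gives $\Pi^\infty=\bar\Pi+\beta$, because $f_j^\infty$ is constant on $[0,2d_j]$.

*A bound for any partition.* Put $\bar\xi_j=\mathbb E[\xi_j\mid\mathcal P]$ and $T=\{j\in V_0:\mathbb E\bar\xi_j^2>1/2\}$. With $u_j=y_j/d_j-1$, we have $f_j^{\mathcal P}(y_j)=d_j(1+F_j(u_j))$, where

$$F_j(u)=\mathbb E\Big[\sqrt{(1-u\bar\xi_j)^2+u^2(1-\bar\xi_j^2)}-(1-u\bar\xi_j)\Big]\ge0 .$$

For $|u|\le1$, the bracket is at least $u^2(1-\bar\xi_j^2)/4$. By convexity, $F_j(u)\ge\min\{u^2,|u|\}/8$ for all $u$ when $j\notin T$. Thus $\beta|u|-F_j(u)\le2\beta^2$ for these $j$.

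For an allocation $x$, let $p_e$ be the flow from edge node $e$ to the right, and let $Z$ be the total unused supply. Then $G(x)-G(\bar x)=\beta\sum_ep_e-Z/2$.

For each $j$, the sum $\sum_{e\ni j}p_e$ is at most $d_j|u_j|$ plus the unused private supply of $j$. Hence

$$\sum_ep_e\le\omega(T)+\sum_{j\in V_0\setminus T}d_j|u_j|+Z.$$

Since $\sum_jd_j=2$, it follows that

$$\Pi^{\mathcal P}(x)\le\bar\Pi+\beta\,\omega(T)+4\beta^2 .$$

The one-cell partition has $T=\emptyset$, so $V\ge\beta-4\beta^2\ge\beta/2\ge\varepsilon B$. Also $\max\Pi^0\ge\bar\Pi$. Therefore

$$V(\mathcal P)/V\le2\omega(T)+48\varepsilon.\tag{13}$$

*At most three scenarios.* Use a single edge, which requires two supply nodes. Two of the four covariate values share a cell. In a coordinate $j$ where they differ, $1-\mathbb E\bar\xi_j^2=\mathbb E(\xi_j-\bar\xi_j)^2\ge1/2$. So $j\notin T$ and $\omega(T)=0$, and (13) gives $\varphi\le48\varepsilon$.

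*At least four scenarios.* If $M=1$, then $\rho=1$ and there is nothing to prove. If $N<2M$, then (2) gives $\rho\ge c\min\{1,\ln\Lambda\}$, and the claim follows from (a).

Otherwise, take a weighted graph attaining $\rho$, which exists by compactness. Keep its $N-M$ heaviest edges, and then keep a maximum cut. At least a quarter of the weight remains. After normalization, every set of at most $n$ vertices spans weight at most $4\rho$. The corresponding instance uses at most $N$ supply nodes.

To bound $|T|$, we use the entropy argument of Impagliazzo et al. (2014). Let $I$ denote mutual information and $Y$ the index of the cell. Pinsker's inequality and the independence of the $\xi_j$ give

$$\tfrac12\sum_j\mathbb E\bar\xi_j^2\le\sum_jI(\xi_j;Y)\le I(\xi;Y)\le\ln L .$$

So $|T|\le4\ln L\le5n$. If $|T|>n$, a random $n$-subset of $T$ contains any given edge of $T$ with probability at least $1/50$. In all cases $\omega(T)\le200\rho$, and (13) completes the proof. ∎

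### A.7. Proof of Theorem 1

Take $\varepsilon_0\le1/48$. Propositions 2 and 3 give every assertion except $1-\varphi\le C/\Lambda$.

Let $C_2\ge1$ be the constant in Proposition 1, and put $\delta=4C_2/\Lambda$. We may assume $\delta<1$. Then $\Lambda>2$, so $L\ge K$. Also $\delta\ge\varepsilon$, so $\ln(2/(\delta\varepsilon))\le2K$. The partition in Proposition 1(a) therefore has at most

$$(\Lambda/4)^M\cdot2K=2\cdot4^{-M}(K+L)\le L$$

cells. Hence $1-\varphi\le\delta$. ∎

We finally verify the comparison in Section 4.2. Fix $x$, and suppose that its gain $g=\Pi^\infty(x)-\Pi^0(x)$ is at least $\varepsilon B$. Case 1 of Appendix A.5 applies with $V$ replaced by $g$, for every $L\ge2$. This gives the stated retained fraction.

For the lost fraction, apply Lemma 2 to the one-cell partition with $\eta=C/\Lambda$ and $\theta=\varepsilon\eta^2$. We may assume $\eta<1$. For large $C$ and $\varepsilon\le\Lambda^{-4}$, the same count gives at most $L$ cells, and the loss is at most $22\eta^2g=O(\Lambda^{-2})\,g$.
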